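\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{A Short Proof of a Corrected Safety and Reachability Guarantee
for LQG Tracking under Unknown False Data Injection Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of Li, Niu, and Clark on safety and reachability
of linear quadratic Gaussian (LQG) tracking when an unknown set of
sensors is attacked. Assuming their barrier certificates and Gaussian or
deterministic initial estimation errors, we prove the guarantee for their
policy, with a corrected false-alarm term, by one stopping argument. The
idea is to add even powers of the detector residuals to the certificate.
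While the sum is below one, the state is safe and the correct input
constraint is enforced. The original constants are recovered when a
normalized horizon is below an explicit threshold, exponential in the
reciprocal of the original false-alarm bound. A scalar example shows that
those constants are invalid without a restriction of this order.
\end{abstract}

\section{Introduction}

A control system is often required to avoid an unsafe region and to end
in a goal region. Both requirements are hard to certify when an adversary
injects false data into some of the sensors, since the controller does
not know which state estimate to trust.

State estimation under such attacks is studied in
\cite{fawzi,chong,mishra}. In particular, \cite{chong} compares observers
that use nested sets of sensors. LQG tracking with one possible set of
attacked sensors is treated in \cite{niu}. Li, Niu, and Clark \cite{lnc}
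allow several possible sets. Their controller confines the input to one
ball for each set, and settles conflicts between the balls by comparing
Kalman filters. The barrier function designs in \cite{clz,zncp} use
similar comparisons. The guarantee stated in \cite[Thm.~3]{zncp} takes a
bound on the false-alarm probability as a hypothesis.

The main result of \cite{lnc}, Theorem~2, states that the policy meets
the safety and reachability constraints when the radii of the balls are
suitably chosen.\footnote{All statements about \cite{lnc} refer to the
arXiv version. We have not examined the journal version.} Its proof
conditions on the correct ball never being discarded. The probability of
that event is estimated separately, in \cite[Thm.~1]{lnc}, by treating
$e^\top\Sigma^{-1}e$ as a supermartingale, where $e$ is a filter error
with covariance $\Sigma$. However, noise gives this process a positive
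drift at $e=0$. (This issue is distinct from the one concerning
almost-sure safety in \cite{so}.)

Our approach is to make the detector part of the barrier. We add even
powers of its residuals to the certificate and stop when the sum reaches
one. One expectation then bounds constraint violations and false alarms
together. The proof needs no conditioning, no separate maximal inequality
for the filters, no inverse covariances, and no filter stability or
observability. A single identity replaces the feasibility analysis of
\cite[Props.~4, 5 and Lemmas~4, 5]{lnc}.

The stopping technique is classical. It goes back to Kushner
\cite{kushner} and underlies \cite{prajna,steinhardt}. Barriers on the
joint state of a plant and an estimator appear in \cite{jahanshahi}, and
a stopped function of a filter error gives a finite-horizon bound in
\cite{dewiljes}. The policy and the certificates are those of \cite{lnc}.
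What we add is the choice of the process to be stopped.

This note makes two contributions. First, Theorem~\ref{thm:main} derives
the guarantee from the certificates, for every horizon, every family of
attack patterns, and every causal adversary, with an explicit false-alarm
term that depends on the horizon. Second, we determine how far the
constants printed in \cite{lnc} can be kept. Corollary~\ref{cor:printed}
recovers them under the horizon condition \eqref{eq:horizon}. We do not
prove the theorem with the printed constants for all horizons, because
that statement is false (Proposition~\ref{prop:example}).

Section~\ref{sec:model} describes the model.
Section~\ref{sec:strategy} contains the policy and the proof.
Section~\ref{sec:case} gives the counterexample, which the proof does not
use. Section~\ref{sec:conclusion} concludes.

\section{System Model and Problem Statement}
\label{sec:model}

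This section restates the setting of \cite{lnc} in It\^o form.

\subsection{System and Adversary Models}

The state $x\in\mathbb{R}^n$, input $u\in\mathbb{R}^m$, and integrated
output $y\in\mathbb{R}^p$ satisfy, on $[0,T]$,
\begin{align*}
dx&=(Ax+Bu)\,dt+dw,\qquad x(0)=x_0,\\
dy&=(Cx+a)\,dt+dv.
\end{align*}
Here $w$ and $v$ are independent Brownian motions with covariance rates
$\Sigma_w\succeq0$ and $\Sigma_v\succ0$. We write $W$ for a standard
Brownian motion that generates both.

The controller knows attack patterns
$\cA_1,\dots,\cA_q\subseteq\{1,\dots,p\}$, which may overlap. The
adversary secretly fixes one of them, $\cA^*$, and injects a signal $a$
supported on it. The signal may be unbounded and may depend on the whole
past. As is implicit in \cite{lnc}, we consider closed loops that have a
solution, with $u$ and $a$ progressively measurable and pathwise
integrable.

\subsection{Problem Formulation}

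The controller tracks a reference $r$ with quadratic state, input, and
terminal weights $Q$, $R$, and $F$. Given an unsafe set $U$ and a goal
set $G$, it must ensure, against every adversary,
\begin{equation}
\label{eq:constraints}
\begin{aligned}
\Pr\big(x(t)\in U\text{ for some }t\le T\big)&\le\epsilon_s,\\
\Pr\big(x(T)\notin G\big)&\le\epsilon_r.
\end{aligned}
\end{equation}

\section{Analysis of the Control Strategy}
\label{sec:strategy}

We first recall the policy and its certificates. We then prove the
guarantee and compare its constants with those of \cite{lnc}.

\subsection{Control Policy Construction}

The Kalman filter $\hat x$ reads all sensors, $\hat x_i$ omits $\cA_i$,
and $\hat x_{ij}=\hat x_{ji}$ omits $\cA_i\cup\cA_j$. Let $S$ label any
one of these filters, and let the subscript $S$ on $C,y,v,a$ select the
rows it reads. Then
\[
d\hat x_S=(A\hat x_S+Bu)\,dt+\Theta_S(dy_S-C_S\hat x_S\,dt),
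\]
where the Kalman gain $\Theta_S(t)$ is deterministic and
continuous.\footnote{We follow the extended system in
\cite[Sec.~III-B]{lnc}. Thus the filters are driven by the applied input,
and the drift in Definition~\ref{def:cert} includes the feedforward term,
which the printed barrier inequalities omit.}
The error $e_S=\hat x_S-x$ satisfies
\begin{equation}
\label{eq:error}
de_S=(A-\Theta_SC_S)e_S\,dt+\Theta_S(a_S\,dt+dv_S)-dw.
\end{equation}
The initial errors are jointly Gaussian, possibly deterministic, and
independent of the noise.

The LQG input based on $\hat x_i$ is
\[
u_i=\tfrac12K\hat x_i-\tfrac12R^{-1}B^\top s,\qquad K=-R^{-1}B^\top P,
\]
where $P(T)=2F$, $s(T)=-2Fr(T)$, and
\begin{align*}
-\dot P&=A^\top P+PA-\tfrac12PBR^{-1}B^\top P+2Q,\\
\dot s&=(-A^\top+\tfrac12PBR^{-1}B^\top)s+2Qr.
\end{align*}
Pattern $i$ is assigned a radius $\gamma_i>0$, and we put
$\gamma=\min_i\gamma_i$. At time $t$ the controller selects
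$\mathcal{I}(t)\subseteq\{1,\dots,q\}$ and solves
\begin{equation}
\label{eq:qcqp}
\begin{aligned}
\min_u\ &u^\top Ru+(\hat x^\top P+s^\top)Bu\\
\text{s.t. }&\|u-u_i\|\le\gamma_i,\quad i\in\mathcal{I}(t).
\end{aligned}
\end{equation}

\subsection{Safety and Reachability Certificates}

When $\cA^*=\cA_i$, the equations for $\bar x=(x,\hat x_i)$ do not contain
$a$. Write them as $d\bar x=f_i(t,\bar x,u)\,dt+\Lambda_i(t)\,dW$. The
radii are certified as follows.

\begin{definition}
\label{def:cert}
A \emph{certificate} for pattern $i$ is a nonnegative $C^{1,2}$ function
$D(t,\bar x)$ such that
\[
\partial_tD+\nabla D^\top f_i
+\tfrac12\operatorname{tr}(\Lambda_i^\top\nabla^2D\,\Lambda_i)\le0
\]
whenever $\|u-u_i\|\le\gamma_i$. Its \emph{level} is
$\E D(0,\bar x(0))$. It is a \emph{safety certificate} if $D\ge1$
whenever $x\in U$, and a \emph{reachability certificate} if
$D(T,\bar x)\ge1$ whenever $x\notin G$.
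\end{definition}

\subsection{Selection of Constraints}

Define the residuals $z_{ij}=K(\hat x_i-\hat x_{ij})$. Call $i$
\emph{flagged} at time $t$ if $\|z_{ij}(t)\|>\gamma$ for some $j\ne i$.
The policy of \cite[Algs.~2, 3]{lnc} starts at each time from all $q$
indices. If \eqref{eq:qcqp} is infeasible, it examines conflicting pairs
$i,j$, deleting $i$ if $\|z_{ij}\|>\gamma$ and $j$ if
$\|z_{ji}\|>\gamma$. Only flagged indices are deleted, so
\begin{equation}
\label{eq:retain}
i\text{ is not flagged at }t\ \Longrightarrow\
\|u(t)-u_i(t)\|\le\gamma_i.
\end{equation}
Our proof uses no other property of the selection rule or of the
objective in \eqref{eq:qcqp}.

Deleting flagged indices always suffices for feasibility. Indeed, if $i$
and $j$ are both unflagged, then
\[
\|u_i-u_j\|=\tfrac12\|z_{ij}-z_{ji}\|\le\gamma,
\]
so the center of any unflagged ball lies in all unflagged balls. If no
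index remains, \eqref{eq:qcqp} is unconstrained. Should one pass leave a
conflict, further flagged indices can therefore be deleted until it
disappears, and \eqref{eq:retain} still holds.

\subsection{Safety and Reachability Guarantees}

Suppose $\cA^*=\cA_i$. Equation~\eqref{eq:error} for $e_i$ and $e_{ij}$
is then linear and contains neither $u$ nor $a$. Hence
$z_{ij}=K(e_i-e_{ij})$ satisfies $dz_{ij}=b_{ij}\,dt+g_{ij}\,dW$, where
\begin{align*}
b_{ij}&=(\dot K+KA)(e_i-e_{ij})\\
&\qquad-K(\Theta_iC_ie_i-\Theta_{ij}C_{ij}e_{ij}),\\
g_{ij}\,dW&=K(\Theta_i\,dv_i-\Theta_{ij}\,dv_{ij}).
\end{align*}
The vectors $z_{ij}(t)$ and $b_{ij}(t)$ are Gaussian, and $g_{ij}(t)$ is
deterministic. Define the size of the residual, a normalized horizon, and
a false-alarm term by
\begin{align}
\sigma_{ij}^2&=\max_{t\le T}\E\|z_{ij}(t)\|^2,\nonumber\\
H_{ij}&=\int_0^T\Big(\frac{(\E\|b_{ij}\|^2)^{1/2}}{\sigma_{ij}}
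+\frac{\|g_{ij}\|_{\rm F}^2}{\sigma_{ij}^2}\Big)dt,\nonumber\\
\alpha_{ij}&=\min_{k=1,2,\dots}(1+2kH_{ij})
\Big(\frac{k\sigma_{ij}^2}{\gamma^2}\Big)^k,\label{eq:alpha}
\end{align}
where $\|\cdot\|_{\rm F}$ is the Frobenius norm. If $\sigma_{ij}=0$, the
residual vanishes. We then set $H_{ij}=\alpha_{ij}=0$ and omit $j$ from
the proof below. These numbers are determined offline by the first two
moments of \eqref{eq:error}, and do not depend on $u$ or $a$. Put
$\alpha_i=\sum_{j\ne i}\alpha_{ij}$.

We need one standard moment bound.

\begin{lemma}
\label{lem:moment}
If $\xi$ is a Gaussian vector and $k\ge1$ is an integer, then
$\E\|\xi\|^{2k}\le(k\,\E\|\xi\|^2)^k$.
\end{lemma}

\begin{proof}
By Minkowski's inequality in $L^k$, applied to the sum of the squared
coordinates, it suffices to treat a scalar $c+dN$ with $N$ standard
normal. Let $N'$ be an independent copy of $N$. Its even moments are at
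least one, so the binomial expansion gives
\[
\E(c+dN)^{2k}\le\E(cN'+dN)^{2k}=(2k-1)!!\,(c^2+d^2)^k.
\]
Finally, $(2k-1)!!\le k^k$ by the AM--GM inequality.
\end{proof}

\begin{theorem}
\label{thm:main}
Suppose each pattern $i$ has a safety certificate of level $\delta_i^s$
and a reachability certificate of level $\delta_i^r$. Consider any policy
satisfying \eqref{eq:retain}, in particular that of \cite{lnc}. For every
adversary with $\cA^*=\cA_i$,
\begin{align*}
\Pr\big(x(t)\in U\text{ for some }t\le T\big)&\le\delta_i^s+\alpha_i,\\
\Pr\big(x(T)\notin G\big)&\le\delta_i^r+\alpha_i,
\end{align*}
and the union of the two events has probability at most
$\delta_i^s+\delta_i^r+\alpha_i$. Thus \eqref{eq:constraints} holds if
$\delta_i^s+\alpha_i\le\epsilon_s$ and
$\delta_i^r+\alpha_i\le\epsilon_r$ for all $i$.
\end{theorem}

\begin{proof}
Let $D$ be any certificate for pattern $i$, of level $\delta<\infty$. For
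each $j\ne i$, let $k_j$ attain the minimum in \eqref{eq:alpha}. Set
\[
Y_j=\Big(\frac{\|z_{ij}\|}{\gamma}\Big)^{2k_j},\qquad
Z(t)=D(t,\bar x(t))+\sum_{j\ne i}Y_j(t).
\]

Fix $j$ and drop the subscripts on $k,z,b,g,\sigma,H$. The gradient of
$\|z\|^{2k}$ has norm $2k\|z\|^{2k-1}$, and its Hessian is at most
$2k(2k-1)\|z\|^{2k-2}I$. The It\^o drift of $Y_j$ is therefore at most
\[
\beta_j=\frac{2k}{\gamma^{2k}}
\big(\|z\|^{2k-1}\|b\|+k\|z\|^{2k-2}\|g\|_{\rm F}^2\big)\ge0.
\]
H\"older's inequality and Lemma~\ref{lem:moment} give
\begin{align*}
\E\big(\|z\|^{2k-1}\|b\|\big)&\le k^k\sigma^{2k-1}(\E\|b\|^2)^{1/2},\\
\E\|z\|^{2k-2}&\le(k\sigma^2)^{k-1}.
\end{align*}
Consequently,
\begin{equation}
\label{eq:budget}
\E Y_j(0)+\int_0^T\E\beta_j\,dt
\le(1+2kH)\Big(\frac{k\sigma^2}{\gamma^2}\Big)^k=\alpha_{ij}.
\end{equation}

Let $\tau$ be the first time at which $Z\ge1$, or $T$ if there is none.
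Before $\tau$ every $Y_j$ is below one, so $i$ is not flagged. By
\eqref{eq:retain}, the drift of $D$ is then nonpositive. It\^o's formula
yields
\[
Z(t\wedge\tau)\le Z(0)+\sum_{j\ne i}\int_0^T\beta_j\,dt'+M(t\wedge\tau),
\]
where $M$ is a continuous local martingale with $M(0)=0$. Take
expectations along a localizing sequence. Since $Z\ge0$, Fatou's lemma
and \eqref{eq:budget} give $\E Z(\tau)\le\delta+\alpha_i$. Since $Z$ is
continuous,
\[
\Pr\big(\max_{t\le T}Z(t)\ge1\big)=\Pr\big(Z(\tau)\ge1\big)
\le\delta+\alpha_i.
\]
Now take $D$ to be the safety certificate, the reachability certificate,
or their sum. In each case the corresponding failure event forces
$\max_tZ(t)\ge1$.
\end{proof}

Taking $D=0$ and keeping a single $Y_j$ in the same proof gives
$\Pr(\max_t\|z_{ij}(t)\|\ge\gamma)\le\alpha_{ij}$, which replaces
\cite[Thm.~1]{lnc}. With one attack pattern, $\alpha_1=0$.

\subsection{Selection of the Radii}

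In place of $\alpha_{ij}$, \cite{lnc} uses
\[
\eta_{ij}=4\bar K^2(\lambda_i\Gamma_i+\lambda_{ij}\Gamma_{ij})/\gamma^2.
\]
Here $\bar K=\max_t\|K(t)\|$ and $\lambda_S=\max_t\|\Sigma_S(t)\|$, where
$\Sigma_S$ is the covariance of the unattacked error $e_S$. Also,
$\Gamma_S=\E[e_S(0)^\top\Sigma_S(0)^{-1}e_S(0)]$. This equals $n$ for an
unbiased filter, and we use that value also when $e_S(0)=0$, in line with
the limit $t\to0$ in the appendix of \cite{lnc}.

Let $\epsilon=\min\{\epsilon_s,\epsilon_r\}<1$, and let $\delta_i\le1$
bound the levels of both certificates for pattern $i$. The radii are
accepted in \cite[Alg.~4]{lnc} when
\begin{equation}
\label{eq:test}
(1-\delta_i)\Big(1-\sum_{j\ne i}\eta_{ij}\Big)\ge1-\epsilon
\quad\text{for all }i.
\end{equation}
The next result gives a range in which this test is valid.

\begin{corollary}
\label{cor:printed}
In the setting of Theorem~\ref{thm:main}, suppose that \eqref{eq:test}
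holds and that, for all $i\ne j$ with $\eta_{ij}>0$,
\begin{equation}
\label{eq:horizon}
1+2H_{ij}\le(1-\epsilon)
\max\big\{2,\ \tfrac12\eta_{ij}^2\,2^{1/\eta_{ij}}\big\}.
\end{equation}
If $\cA^*=\cA_i$, then safety and reachability each hold with probability
at least the left side of \eqref{eq:test}. Hence \eqref{eq:constraints}
holds. If $\delta_i\ge\delta_i^s+\delta_i^r$, the same bound applies to
the two properties jointly.
\end{corollary}

\begin{proof}
An unattacked filter satisfies $\E\|e_S(t)\|^2\le\lambda_S\Gamma_S$. In
the unbiased case this is $\operatorname{tr}\Sigma_S\le n\lambda_S$. An
initial mean $\mu$ adds $\|\Psi\mu\|^2$, where $\Psi$ is the transition
matrix of \eqref{eq:error}. Since
$\Psi\Sigma_S(0)\Psi^\top\preceq\Sigma_S(t)$, this term is at most
$\lambda_S\mu^\top\Sigma_S(0)^{-1}\mu=\lambda_S(\Gamma_S-n)$.

From $\|z_{ij}\|^2\le2\bar K^2(\|e_i\|^2+\|e_{ij}\|^2)$ we get
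$\sigma_{ij}^2/\gamma^2\le\eta_{ij}/2$. In particular, $\alpha_{ij}=0$ if
$\eta_{ij}=0$. Otherwise $0<\eta_{ij}<1$ by \eqref{eq:test}, and the
choices $k=1$ and $k=\lfloor1/\eta_{ij}\rfloor$ in \eqref{eq:alpha} give
\[
\alpha_{ij}\le(1+2H_{ij})
\min\Big\{\frac{\eta_{ij}}2,\frac{2^{1-1/\eta_{ij}}}{\eta_{ij}}\Big\}
\le(1-\epsilon)\eta_{ij}.
\]
Condition \eqref{eq:test} also implies $1-\epsilon\le1-\delta_i$. Thus
$1-\delta_i-\alpha_i\ge(1-\delta_i)(1-\sum_{j\ne i}\eta_{ij})$, and
Theorem~\ref{thm:main} applies.
\end{proof}

For example, with $\epsilon=0.1$, condition \eqref{eq:horizon} allows
$H_{ij}\le589$ when $\eta_{ij}=0.05$, and $H_{ij}\le10^{11}$ when
$\eta_{ij}=0.02$.

\section{Case Study}
\label{sec:case}

This section shows that \eqref{eq:horizon} cannot be removed, and that
its exponential order is correct up to the constant in the exponent.

\begin{proposition}
\label{prop:example}
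For every $\gamma\ge20$ there is a scalar instance with $q=2$,
$\gamma_1=\gamma_2=\gamma$, and $\epsilon_s=\epsilon_r=0.1$ in which:
\begin{enumerate}
\item $\eta:=\eta_{12}=\eta_{21}\le32/\gamma^2$, and polynomial
certificates pass the test \eqref{eq:test};
\item $\Pr(\max_t|z_{12}(t)|>\gamma)>0.95$ when $\cA^*=\cA_1$, while
$H_{12}=H_{21}\le e^{c/\eta}$ with $c$ independent of $\gamma$;
\item under the policy of \cite{lnc}, a constant attack makes
$\Pr(x(T)\in G)<0.05$.
\end{enumerate}
\end{proposition}

Thus \cite[Thm.~1]{lnc} fails as printed, and so does
\cite[Thm.~2]{lnc} with radii accepted by \eqref{eq:test}. The following
subsections prove the three claims in turn.

\subsection{System Model}

Take $A=0$, $B=Q=R=F=\Sigma_w=1$, $C=(1,1,1)^\top$, $\Sigma_v=I$, and
$x_0=r=0$. Let $\cA_1=\{1\}$, $\cA_2=\{2\}$, $U=\emptyset$, and
$G=[-L,L]$. The observability and stabilizability assumptions of
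\cite{lnc} hold. We have $P=2$, $K=-2$, $s=0$, and $u_i=-\hat x_i$.
Problem \eqref{eq:qcqp} projects $-\hat x$ onto the intersection of the
retained intervals.

Start all filters with a common centered Gaussian error of variance
$\phi_0\in[0,\frac12]$, and with $\Phi_S(0)=\phi_0$. This covers both the
exact and the nonsingular initializations used in \cite{lnc}. A filter
that reads $\ell$ sensors has gain $\Phi_S$ on each, where
$\dot\Phi_S=1-\ell\Phi_S^2$. So $\Phi_S$ increases toward $\ell^{-1/2}$,
and it is the variance of the unattacked error. Hence $\lambda_S\le1$,
$\Gamma_S=1$, and $\eta\le32/\gamma^2\le0.08$.

The zero function is a safety certificate. For reachability, suppose
$\cA^*=\cA_i$ and $u=-x-e_i+\hat u$ with $|\hat u|\le\gamma$. The drifts
of $x^2$ and $e_i^2$ are, respectively,
\begin{align*}
2x(-x-e_i+\hat u)+1&\le e_i^2+\gamma^2+1,\\
-4\Phi_ie_i^2+2\Phi_i^2+1&\le2.
\end{align*}
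Therefore
\[
D=L^{-2}\big[x^2+(T-t)(e_i^2+\gamma^2+1)+(T-t)^2\big]
\]
is a reachability certificate. Once $T$ is fixed below, choose $L$ so
that its level is at most $0.01$. Then \eqref{eq:test} holds, because
$0.99\cdot0.92>0.9$.

\subsection{Scenario with No Adversary}

Write $z=z_{12}=-2(e_1-e_{12})$. This process is the same with or without
an attack on sensor~1. The noise of sensor~2 enters $e_1$ but not
$e_{12}$. Given the past at an integer time $l$, the variable $z(l+1)$ is
therefore Gaussian with variance at least
\[
4e^{-4}\int_l^{l+1}\Phi_1^2\,dt
\ge4e^{-4}\int_0^1\Phi_1^2\,dt=:c_0^2>0.
\]
Whatever its conditional mean, $|z(l+1)|$ exceeds $\gamma$ with
conditional probability at least $\rho=\Pr(N>\gamma/c_0)$, where $N$ is
standard normal. With $T=\lceil3/\rho\rceil$,
\begin{equation}
\label{eq:alarm}
\Pr\big(\max_{t\le T}|z(t)|\le\gamma\big)\le(1-\rho)^T\le e^{-3}<0.05.
\end{equation}
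The Gaussian tail gives $\log T=O(\gamma^2)$. Moreover,
$\sigma_{12}\ge c_0$, and $\E b_{12}^2$ and $\|g_{12}\|_{\rm F}$ are
bounded uniformly in time, so $H_{12}=O(T)$. Since $\gamma^2\le32/\eta$
and the two patterns are symmetric, the second claim follows.

\subsection{Scenario with Adversary}

Let $a=(\kappa,0,0)^\top$, and write $e=\hat x-x$. The quantity
$\psi=u+x$ is the projection of $-e$ onto the intersection of the
retained intervals $[-e_i-\gamma,-e_i+\gamma]$. It depends only on the
errors, which by \eqref{eq:error} do not depend on $u$. So the closed
loop has a unique solution, with
\[
x(T)=\int_0^T\exp(t-T)\,(\psi\,dt+dw).
\]
The attack leaves $e_1$ and $e_{12}$ unchanged. It adds $\kappa h$ to $e$
and $\kappa h_2$ to $e_2$, where $h$ and $h_2$ solve
$\dot h_S=\Phi_S(1-\ell h_S)$ from zero. Both are positive for $t>0$.

Fix a noise path and a time $t>0$. For large $\kappa$, the two intervals
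are disjoint and index~2 is deleted. Index~1 is deleted as well exactly
when $|z(t)|>\gamma$, and in that case $\psi=-e$.\footnote{In the
pseudocode of \cite[Alg.~2]{lnc}, the second deletion literally
overwrites the first. Under that reading, label the patterns so that
index~1 is tested second. The argument then holds with $h_2$ in place of
$h$.} Since $|\psi|\le|e|+|e_1|+|e_2|+\gamma$, dominated convergence
gives
\[
\lim_{\kappa\to\infty}\frac{x(T)}{\kappa}
=-\int_0^T\exp(t-T)\,h(t)\,\mathbf{1}\{|z(t)|>\gamma\}\,dt.
\]
By continuity of $z$, this limit is negative whenever
$\max_t|z(t)|>\gamma$, and then $x(T)\to-\infty$. Fatou's lemma and
\eqref{eq:alarm} yield
$\limsup_{\kappa\to\infty}\Pr(x(T)\in G)\le e^{-3}<0.05$. This completes
the proof of Proposition~\ref{prop:example}.\hfill$\square$

\section{Conclusion}
\label{sec:conclusion}

Adding powers of the detector residuals to a barrier certificate reduced
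the safety and reachability guarantee for the policy of \cite{lnc} to
It\^o's formula, a Gaussian moment bound, and one stopping time. The
resulting false-alarm term is valid on every finite horizon. The original
constants follow under \eqref{eq:horizon}, and the case study showed that
they can fail on longer horizons.

\begin{thebibliography}{99}

\bibitem{fawzi}
H.~Fawzi, P.~Tabuada, and S.~Diggavi, ``Secure estimation and control for
cyber-physical systems under adversarial attacks,'' \emph{IEEE Trans.
Autom. Control}, vol.~59, no.~6, 2014.

\bibitem{chong}
M.~S. Chong, M.~Wakaiki, and J.~P. Hespanha, ``Observability of linear
systems under adversarial attacks,'' in \emph{Proc. American Control
Conf.}, 2015.

\bibitem{mishra}
S.~Mishra, Y.~Shoukry, N.~Karamchandani, S.~Diggavi, and P.~Tabuada,
``Secure state estimation against sensor attacks in the presence of
noise,'' arXiv:1510.02462, 2015.

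\bibitem{niu}
L.~Niu, Z.~Li, and A.~Clark, ``LQG reference tracking with safety and
reachability guarantees under false data injection attacks,'' in
\emph{Proc. American Control Conf.}, 2019.

\bibitem{lnc}
Z.~Li, L.~Niu, and A.~Clark, ``LQG reference tracking with safety and
reachability guarantees under unknown false data injection attacks,''
arXiv:2103.00387, 2021. Journal version: \emph{IEEE Trans. Autom.
Control}, vol.~68, pp.~1245--1252, 2023.

\bibitem{clz}
A.~Clark, Z.~Li, and H.~Zhang, ``Control barrier functions for safe CPS
under sensor faults and attacks,'' in \emph{Proc. IEEE Conf. Decision and
Control}, 2020.

\bibitem{zncp}
H.~Zhang, L.~Niu, A.~Clark, and R.~Poovendran, ``Fault tolerant neural
control barrier functions for robotic systems under sensor faults and
attacks,'' arXiv:2402.18677, 2024.

\bibitem{so}
O.~So, A.~Clark, and C.~Fan, ``Almost-sure safety guarantees of
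stochastic zero-control barrier functions do not hold,''
arXiv:2312.02430, 2023.

\bibitem{kushner}
H.~J. Kushner, \emph{Stochastic Stability and Control}. Academic Press,
1967.

\bibitem{prajna}
S.~Prajna, A.~Jadbabaie, and G.~J. Pappas, ``A framework for worst-case
and stochastic safety verification using barrier certificates,''
\emph{IEEE Trans. Autom. Control}, vol.~52, no.~8, 2007.

\bibitem{steinhardt}
J.~Steinhardt and R.~Tedrake, ``Finite-time regional verification of
stochastic non-linear systems,'' \emph{Int. J. Robotics Research},
vol.~31, no.~7, 2012.

\bibitem{jahanshahi}
N.~Jahanshahi, P.~Jagtap, and M.~Zamani, ``Synthesis of partially
observed jump-diffusion systems via control barrier functions,''
arXiv:2109.11477, 2021.

\bibitem{dewiljes}
J.~de~Wiljes and X.~T. Tong, ``Analysis of a localised nonlinear ensemble
Kalman Bucy filter with complete and accurate observations,''
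arXiv:1908.10580, 2019.

\end{thebibliography}

\end{document}
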